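# When Is Tailored Training Unnecessary? Sharp Minimax Aggregation for Binary Downstream Tasks, with an Application to Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability estimates often feed a downstream estimator, and it has been proposed to tailor the training loss to that estimator. We determine how much tailored training can gain in a standard minimax setting. Labels are binary, there are $n$ i.i.d. samples, and the learner competes with a worst-case dictionary of $M$ possibly misspecified models. The downstream error is any continuous divergence that grows as the estimate and the truth move apart.

When $\log M\gg\log^2 n$, the minimax expected regret equals, up to a factor $1+o(1)$, a function of $(\log M)/n$ defined by a mutual-information problem. When $\log M\gg n^{1/3}\log^2 n$, one randomized forecaster built from the log-loss alone attains this value for all such tasks, after a task-specific post-processing of its scalar output. For forecasts of polylogarithmically many bits, the threshold $n^{1/3}$ is necessary up to logarithms. For Inverse Probability Weighting under fixed overlap, with $n^{1/3}\log^2n\ll\log M\ll n$, clipping this forecaster gives an oracle inequality for the worst-case bias whose remainder has the optimal constant.

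## 1 Introduction

Many statistical procedures estimate a conditional probability and then plug it into a second computation. In Inverse Probability Weighting (IPW), for example, the estimate is inverted, so errors near $0$ and $1$ matter much more than the log-loss suggests.

Plaud et al. (2026) respond by changing the training loss. They describe the downstream error by a divergence $d(p,q)$ between the true probability and its estimate, and train with the proper scoring rule that has the same local curvature. Their guarantee is local. It leaves open what a task-aware learner can achieve from a finite sample, and whether the task must be known during training at all. We therefore ask:

> *How much is it worth to know the downstream task before training?*

We answer this question for the expected minimax regret of aggregating $M$ models from $n$ i.i.d. binary observations. The divergence must be continuous and order-sensitive (Assumption 3.1). It need not be smooth or convex, and it need not be the regret of any loss on the labels. Our contributions are the following.

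- **The value of the best tailored learner.** For $\log M\gg\log^2n$, the minimax regret is $(1+o(1))\,\psi((\log M)/n)$, uniformly over tasks. The function $\psi$ is defined by a one-observation information problem (Theorem 3.2).
- **A separation of training from the task.** For $\log M\gg n^{1/3}\log^2n$, one task-agnostic forecaster attains this value for every task, including the leading constant. The task enters only through a randomized map applied to the forecast (Theorem 3.6).
- **The threshold.** For $\log M$ polynomially below $n^{1/3}$, every task-agnostic forecast of polylogarithmically many bits loses a polynomial factor on some task, however it is post-processed (Theorem 3.8).
- **An application to IPW.** Under fixed overlap and for $n^{1/3}\log^2n\ll\log M\ll n$, clipping the forecaster gives optimal remainders for the tailored loss of Plaud et al. and for the worst-case bias (Corollary 3.9).

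**Notation.** We write $q[1]=q$ and $q[0]=1-q$, and $\mathrm{kl}(p,q)$ for the Bernoulli Kullback–Leibler divergence. Logarithms are natural. The symbols $C,c,n_0$ denote positive universal constants.

## 2 Related Work and Background

### 2.1 Proper Scoring Rules

A binary proper scoring rule with weight function $w\ge0$ has divergence
$$d_w(p,q)=\int_q^p(p-t)\,w(t)\,dt$$
(Buja et al., 2005). The log-loss has $w(t)=1/(t(1-t))$ and $d_w=\mathrm{kl}$. Zhao (2019), Tan (2020) and Plaud et al. (2026) choose $w$ to suit a causal estimand. A general downstream divergence is not of the form $d_w$, and then its risk cannot be minimized by averaging a loss over the labels.

### 2.2 Aggregation and Omniprediction

**One known loss.** Optimal aggregation rates are classical (Tsybakov, 2003; Audibert, 2009). So are sharp constants for mixable losses in sequential prediction (Vovk, 1990; Haussler et al., 1998). For distances such as total variation, the oracle error must be multiplied by a constant larger than one (Bousquet et al., 2019). Our formula allows any such constant.

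**Many losses.** An omnipredictor is a single forecast that competes with a model class under many losses (Gopalan et al., 2022). Okoroafor et al. (2025) obtain near-optimal square-root rates. The closest result to ours is due to Liu et al. (2026). They achieve online regret $\tilde O(n^{1/3}\log^{2/3}M)$ for all mixable proper losses and prove an $\Omega(n^{1/3})$ lower bound with two models. Okoroafor (2026) proves a similar upper bound for swap regret and convex Lipschitz proper losses.

These upper bounds correspond to an excess risk of $\tilde O(((\log M)/n)^{2/3})$. For i.i.d. data and bounded weights, we improve this to $(\log M)/n+\tilde O(n^{-2/3})$, times the inverse mixability constant and a factor $1+o(1)$.

Without covariates, Frongillo et al. (2026) match the minimax regret of every proper loss up to a factor $\log n$ times the number of labels. To our knowledge, no earlier forecaster attains the leading minimax constant of every task. The results above also do not cover errors that are not regrets of label losses.

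**Techniques.** Our function $\psi$ is a misspecified version of the value of information of Stratonovich (1965). The duality behind our post-processing is related to that of Lattimore and György (2021). The forecaster combines defensive forecasting and forecast hedging (Vovk et al., 2005; Foster and Hart, 2021) with a grid used by Kotłowski et al. (2016) and Luo et al. (2025). Its guarantee is a log-loss form of multicalibration (Hébert-Johnson et al., 2018).

The lower bound in Theorem 3.2 uses the soft-covering idea of Wyner (1975). Theorem 3.8 combines a two-model construction like that of Liu et al. with strong data processing, as used in distributed estimation (Zhang et al., 2013).

### 2.3 Background on Causal Inference

Let $T$ be a treatment, $Y$ an outcome and $e(x)=\mathbb P(T=1\mid X=x)$. The IPW estimator of the average treatment effect averages $YT/\hat e(X)-Y(1-T)/(1-\hat e(X))$. Assume consistency, unconfoundedness and positivity, and let $\hat e$ be fitted on a separate sample. The bias is then
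$$\mathbb E_X\Big[\mu_1\Big(\frac e{\hat e}-1\Big)-\mu_0\Big(\frac{1-e}{1-\hat e}-1\Big)\Big],\qquad \mu_t(X)=\mathbb E[Y(t)\mid X].$$
Its largest absolute value over outcomes bounded by $1$ is
$$\mathrm{Bias}(\hat e)=\mathbb E_X\,b(e(X),\hat e(X)),\qquad b(p,q)=\Big|\frac pq-1\Big|+\Big|\frac{1-p}{1-q}-1\Big|=\frac{|p-q|}{q(1-q)}.$$

## 3 The Value of Tailoring

Section 3.1 treats general tasks. Section 3.2 specializes to IPW.

### 3.1 General Framework

We observe $n\ge3$ i.i.d. copies of $(X,T)\in\mathcal X\times\{0,1\}$, and write $p(x)=\mathbb P(T=1\mid X=x)$.

> **Assumption 3.1 (Task).** A task is a continuous function $d:D^2\to[0,\infty)$ on a compact interval $D\subseteq[0,1]$, with $d(p,p)=0$. It is order-sensitive: whenever $r$ lies between $p$ and $q$,
> $$d(p,r)\le d(p,q)\qquad\text{and}\qquad d(r,q)\le d(p,q).$$

Examples include $d_w$ for bounded $w$, the powers $|p-q|^s$ with $s>0$, and the Hellinger distance.

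The learner receives a dictionary $\mathcal F$ of at most $M\ge2$ measurable functions from $\mathcal X$ to $D$. It returns a possibly randomized $\hat p:\mathcal X\to D$, which need not belong to $\mathcal F$. For a factor $\alpha\ge1$, define
$$\mathrm{Reg}(\hat p)=\mathbb E\,d(p(X),\hat p(X))-\alpha\min_{f\in\mathcal F}\mathbb E\,d(p(X),f(X)),\qquad R^*_{n,M}=\sup_{\mathcal X,\mathcal F}\ \inf_{\hat p}\ \sup_{\mathbb P}\ \mathrm{Reg}(\hat p).$$
Expectations include the sample and the learner's randomness. The last supremum runs over all laws with $p(X)\in D$. The infimum runs over all learners, and they know $d$ and $\alpha$. Thus $R^*_{n,M}$ accounts for every possible way of tailoring the training.

#### 3.1.1 The Minimax Regret of a Task

Consider a finitely supported triple $(Z,P,Q)$ with $P,Q\in D$, and draw $T\sim\mathrm{Bernoulli}(P)$ given the triple. Here $Z$ is a public context, $P$ is the truth and $Q$ is the oracle's report. Set
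$$V=\mathbb E\min_{a\in D}\mathbb E[d(P,a)\mid Z],\qquad A=\mathbb E\,d(P,Q),\qquad I=I(T;Q\mid Z),$$
and define
$$\psi(\delta)=\sup\{V-\alpha A:\ I\le\delta\}.$$
This is the largest advantage of an oracle whose report carries at most $\delta$ nats about the label.

The function $\psi$ is bounded, nonnegative and nondecreasing, and it is constant on $[\log2,\infty)$. It is concave, because two triples can be mixed by recording the choice in $Z$. Hence
$$\psi(u\delta)\ge u\,\psi(\delta)\qquad(0\le u\le1).\tag{1}$$

> **Theorem 3.2 (Minimax regret).** For every task and every $\alpha\ge1$,
> $$\Big(1-\frac{C\log n}{\sqrt{\min(n,\log M)}}\Big)\,\psi\Big(\frac{\log M}n\Big)\ \le\ R^*_{n,M}\ \le\ \psi\Big(\frac{\log M}{n+1}\Big).$$

**Proof Sketch.** For the lower bound, draw the dictionary as a random code with the law of $Q$. When $nI<\log M$, the posterior remains spread over many codewords. The learner then knows almost nothing about $P$ at a new point and pays about $V$, while the oracle pays $A$. The upper bound uses Proposition 3.5 below. Complete proofs are in Appendices A.3 and B.

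For a proper scoring rule with bounded weight, Appendix D.1 shows that
$$\psi(\delta)\le\Lambda\delta,\qquad \Lambda=\sup_{t\in D}t(1-t)w(t).\tag{2}$$

#### 3.1.2 One Forecaster for All Tasks

Our training goal is that no monotone recalibration of a dictionary model should improve on the forecast in log-loss, even if the recalibration depends on the forecast.

> **Definition 3.3 (Unimprovable forecaster).** Let $\hat m$ be a learned, possibly randomized forecaster with values in a finite set $G\subset(0,1)$. It is *$\delta$-unimprovable* if, for every $f\in\mathcal F$ and all nondecreasing maps $h_m:[0,1]\to[0,1]$, $m\in G$,
> $$\mathbb E\log\frac{h_{\hat m(X)}(f(X))[T]}{\hat m(X)[T]}\le\delta,\tag{3}$$
> where $(X,T)$ is a fresh observation.

> **Proposition 3.4 (Training).** There is a forecaster with at most $n$ values, built from $\mathcal F$ and the sample alone, that is $\delta_n$-unimprovable under every law, where
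> $$\delta_n=\frac{(1+1/\log n)\log M+Cn^{1/3}\log^2n}{n}.$$
> A forecast costs $M\cdot\mathrm{poly}(n)$ arithmetic operations.

The construction is in Appendix A.2. The next proposition is the main step. It bounds the regret of any task by a log-loss comparison with a *monotone* recalibration, with no loss in the constant.

> **Proposition 3.5 (Post-processing).** Fix a task, $\alpha\ge1$ and $\delta>0$. There is $\lambda\ge0$ with the following property. For each $m\in(0,1)$ there are a distribution $\kappa_m$ on $D$ and a nondecreasing $h_m:[0,1]\to[0,1]$ such that, for all $p,q\in D$,
> $$\mathbb E_{a\sim\kappa_m}d(p,a)-\alpha\,d(p,q)\le\psi(\delta)+\lambda\big[\mathrm{kl}(p,m)-\mathrm{kl}(p,h_m(q))-\delta\big].\tag{4}$$

**Proof.** Let $\lambda\ge0$ be a supergradient of $\psi$ at $\delta$, and put $\beta=\psi(\delta)-\lambda\delta$. Every triple satisfies $V-\alpha A-\lambda I\le\beta$. Fix $m$, and write $d(p,\kappa)=\mathbb E_{a\sim\kappa}d(p,a)$.

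*(i) The distribution $\kappa_m$.* For a finitely supported law $\nu$ of $(P,Q)$, let
$$\Phi(\kappa,\nu)=\mathbb E_\nu\big[d(P,\kappa)-\alpha d(P,Q)\big]-\lambda\,\mathbb E_\nu\,\mathrm{kl}\big(\mathbb E_\nu[P\mid Q],m\big).$$
This is affine and continuous in $\kappa$, which ranges over a weakly compact convex set. It is concave in $\nu$, since the last expectation is a sum of perspectives of a convex function. Under these conditions the minimax theorem of Fan (1953) gives $\min_\kappa\sup_\nu\Phi=\sup_\nu\min_\kappa\Phi$.

The last expectation equals $I(T;Q)+\mathrm{kl}(\mathbb EP,m)$. Taking $Z$ constant therefore shows that $\min_\kappa\Phi(\kappa,\nu)\le\beta$. So some $\kappa_m$ satisfies $\Phi(\kappa_m,\nu)\le\beta$ for all $\nu$. If $\lambda=0$, point masses $\nu$ give (4) with $h_m\equiv m$. Assume from now on that $\lambda>0$.

*(ii) The admissible values of $h_m(q)$.* Put
$$r(p,q)=\mathrm{kl}(p,m)+\frac{\beta+\alpha d(p,q)-d(p,\kappa_m)}\lambda,\qquad S(p,q)=\{u\in[0,1]:\mathrm{kl}(p,u)\le r(p,q)\}.$$
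Inequality (4) says that $h_m(q)\in S(p,q)$ for all $p$.

Take $\nu$ with $Q\equiv q$ and $\mathbb EP=u$. Then $\Phi(\kappa_m,\nu)\le\beta$ reads
$$\mathbb E\,r(P,q)\ge\mathbb E\,\mathrm{kl}(P,m)-\mathrm{kl}(u,m)=\mathbb E\,\mathrm{kl}(P,u).$$
Constant $P$ gives $r\ge0$, so $S(p,q)$ is a closed interval containing $p$. Taking $P\in\{p,p'\}$ shows that every $u$ between $p$ and $p'$ lies in $S(p,q)\cup S(p',q)$. By connectedness,
$$S(p,q)\cap S(p',q)\ne\emptyset.\tag{5}$$

*(iii) A monotone choice.* We claim that
$$\min S(p',q')\le\max S(p,q)\qquad\text{for all }p,p'\text{ and all }q'\le q.\tag{6}$$
This is immediate if $p'\le p$. If $p'>p$, the segment joining $p'$ to $q'$ meets the segment joining $p$ to $q$, since neither lies entirely below the other. Let $q''$ be a common point. Order sensitivity gives $S(p',q'')\subseteq S(p',q')$ and $S(p,q'')\subseteq S(p,q)$. Now (5) at $q''$ implies (6).

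Define $h_m(q)=\sup\{\min S(p',q'):p',q'\in D,\ q'\le q\}$. This function is nondecreasing, and (6) places it in every $S(p,q)$. Extend it by constants outside $D$. ∎

> **Theorem 3.6 (Separation).** Let $\hat m$ be the forecaster of Proposition 3.4. For every task and every $\alpha\ge1$ there are distributions $\kappa_m$, depending only on $(d,\alpha,n,M)$, such that $\hat p(x)\sim\kappa_{\hat m(x)}$ satisfies
> $$\mathrm{Reg}(\hat p)\le\psi(\delta_n)$$
> whenever $p$ and the dictionary take values in $D$. If $n\ge n_0$ and $\log M\ge\log^4n$, then
> $$\mathrm{Reg}(\hat p)\le\Big(1+\frac C{\log n}+\frac{Cn^{1/3}\log^2n}{\log M}\Big)R^*_{n,M}.$$

**Proof.** Apply (4) with $\delta=\delta_n$, $m=\hat m(X)$, $p=p(X)$ and $q=f(X)$, and take expectations. The expected difference of the two $\mathrm{kl}$ terms is the left side of (3), so it is at most $\delta_n$. This proves the first bound. By (1),
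$$\psi(\delta_n)\le\frac{n\delta_n}{\log M}\,\psi\Big(\frac{\log M}n\Big),$$
and Theorem 3.2 gives the second. ∎

The ratio in Theorem 3.6 does not depend on the task, so the task may vary with $n$.

**Remark 3.7 (Infinite classes).** The forecaster uses $f$ only through the ranking, with ties, that it induces on $n+1$ points. The bound $\psi(\delta_n)$ therefore also holds when $M$ counts these rankings. For linear scores in $\mathbb R^k$ followed by any nondecreasing link, ranking by the score gives $\log M=O(k\log n)$.

#### 3.1.3 The Threshold Is Necessary

A *$B$-bit forecaster* maps the sample and the query point, possibly at random, to one of $2^B$ messages. It does not see the task. A post-processing maps the message and the query point to a report. It may be randomized and may depend arbitrarily on the task.

> **Theorem 3.8 (When tailoring helps).** Let $n\ge n_0$ and $1\le B\le n$. There is a dictionary of two models with the following property. For every $B$-bit forecaster there is a task $d_w$ on $[0,1]$, with $0\le w\le1$, such that every post-processing has, under some law,
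> $$\min_{f\in\mathcal F}\mathbb E\,d_w(p(X),f(X))=0\qquad\text{and}\qquad\mathbb E\,d_w(p(X),\hat p(X))\ge c\,(nB)^{-2/3}.$$

**Proof Sketch.** On each of many small cells, one of the two models is correct. The task charges errors only on the cells where one particular model is correct. A tailored learner pools these cells to identify that model. A short message prepared without knowing which cells count cannot do so. See Appendix C for the complete proof.

By (2), these tasks have $R^*_{n,M}\le(\log M)/(4n)$. The ratio of regret to $R^*_{n,M}$ is thus at least
$$\frac{c\,n^{1/3}}{B^{2/3}\log M}.$$
Our forecaster uses $O(\log n)$ bits. For such forecasts, the term $n^{1/3}/\log M$ in Theorem 3.6 is optimal up to logarithms.

### 3.2 Application to Causal Inference

Fix an overlap level $\eta\in(0,1/2)$. Put $D=[\eta,1-\eta]$ and $v=\eta(1-\eta)$. Plaud et al. (2026) bound the mean squared error of IPW through
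$$d_{\rm task}(p,q)=g(p,q)+g(1-p,1-q),\qquad g(p,q)=\Big(\frac pq-1\Big)^2+p\Big(\frac1q-\frac1p\Big)^2.$$
Their tailored loss has divergence $d_\ell=d_{w_\ell}$, where
$$w_\ell(t)=2\big[t^{-2}+(1-t)^{-2}+t^{-3}+(1-t)^{-3}\big].$$

Both $g(p,q)$ and $|p/q-1|$ are nonnegative, vanish at $p=q$, and are convex separately in $p$ and in $1/q$. They are therefore order-sensitive. So $d_{\rm task}$, $d_\ell$ and $b$ are all tasks on $D$, and Theorem 3.6 applies to each without a local approximation. For the last two, clipping suffices as the post-processing.

> **Corollary 3.9 (Clipping).** Suppose that $e$ and the dictionary take values in $D$. Let $\hat e$ be the forecaster of Proposition 3.4 clipped to $D$. Then
> $$\mathbb E\,d_\ell(e,\hat e)\le\min_{f\in\mathcal F}\mathbb E\,d_\ell(e,f)+v\,w_\ell(\eta)\,\delta_n,$$
> $$\mathbb E\,\mathrm{Bias}(\hat e)\le2\min_{f\in\mathcal F}\mathrm{Bias}(f)+\sqrt{\frac{2\delta_n}v}+\frac{\delta_n}{3v}.$$
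> Let $\eta$ be fixed and $n^{1/3}\log^2n\ll\log M\ll n$, so that $\delta_n\sim(\log M)/n$. Then no learner based on the pairs $(X_i,T_i)$ can multiply either remainder by a constant below one for all dictionaries and laws. This remains true with any larger factor on the oracle term.

The proof is in Appendix D.

## 4 Conclusion

For large dictionaries, one information problem determines the minimax regret of every continuous order-sensitive binary task. Once $\log M$ exceeds $n^{1/3}$ by enough logarithmic factors, knowing the task during training gives no first-order minimax gain, and all tailoring can be done afterwards. Below that scale, tailored training can gain a polynomial factor over any short task-agnostic forecast.

## Limitations

**Worst-case dictionaries.** Optimality is over all dictionaries of a given size. Tailored losses may still help for a particular model class or distribution, or when the output must belong to the class. Our results are consistent with the empirical gains of Plaud et al.

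**Scope.** Labels are binary, and the guarantees hold in expectation. For IPW we treat the worst-case bias and the divergences above. We do not claim optimality for the exact mean squared error, or among methods that use outcomes.

**Computation.** The running time is linear in $M$, which is prohibitive for very large dictionaries. The general post-processing is defined by a minimax problem. We report no experiments.

# Appendix

## A Construction of the Forecasters

### A.1 A Sequential Procedure

Let $N=n+1$ and
$$G=\Big\{\sin^2\frac{(2i-1)\pi}{4K}:1\le i\le K\Big\}.$$
Each $m\in G$ satisfies $\min(m,1-m)\ge1/(4K^2)$.

**Accuracy of the grid.** Write $p=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Choose $m=\sin^2\phi'\in G$ with $|\phi-\phi'|\le\pi/(4K)$. Then
$$\sin(\phi+\phi')\le\sin2\phi'+|\sin(\phi-\phi')|\le2\sin2\phi',$$
and hence
$$\mathrm{kl}(p,m)\le\frac{(p-m)^2}{m(1-m)}=\frac{4\sin^2(\phi-\phi')\sin^2(\phi+\phi')}{\sin^22\phi'}\le\frac{10}{K^2}.\tag{7}$$

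**The procedure.** Fix covariates $x_1,\dots,x_N$, all known in advance. Fix a prior $\Pi$ on functions $u:G\times\{x_1,\dots,x_N\}\to(0,1)$. Labels arrive one at a time. Given forecasts $m_1,\dots,m_t$, put
$$W_t=\int\prod_{s\le t}\frac{u(m_s,x_s)[T_s]}{m_s[T_s]}\,d\Pi(u),\qquad W_0=1.$$
Let $\rho_t(m)$ be the mean of $u(m,x_t)$ when $\Pi$ is reweighted by the product over $s<t$. Then
$$W_t/W_{t-1}=\rho_t(m_t)[T_t]/m_t[T_t].$$

Consider the $K\times2$ game in which we choose $m$, the opponent chooses $T$, and we pay $\log(\rho_t(m)[T]/m[T])$. Against $T\sim\mathrm{Bernoulli}(p)$, the expected payment is at most $\mathrm{kl}(p,m)$. By (7) and von Neumann's theorem, the game has value at most $10/K^2$. Draw $m_t$ from an optimal strategy. For every fixed label sequence,
$$\mathbb E\log W_N\le10N/K^2.\tag{8}$$

**From sequences to samples.** To forecast at $x$, insert $x$ into the list of training covariates at a uniform position $t\in\{1,\dots,N\}$. Run the procedure on the first $t-1$ labels and return $\hat m(x)=m_t$.

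When a fresh $(X,T)$ is inserted, the resulting list is i.i.d. and independent of $t$. The left side of (3) therefore equals $\mathbb E\,\Gamma/N$, where
$$\Gamma=\sum_{t=1}^N\log\frac{h_{m_t}(f(x_t))[T_t]}{m_t[T_t]}.$$
It suffices to bound $\mathbb E\,\Gamma$ for each fixed list.

### A.2 Proof of Proposition 3.4

Set
$$\epsilon=\frac1{\log n},\qquad K=\Big\lceil\frac{n^{1/3}}{\log n}\Big\rceil,\qquad J=1+2\Big\lceil\frac{2\log N}{\log(1+\epsilon)}\Big\rceil=O(\log^2n).$$

**The prior.** Draw $f$ uniformly from $\mathcal F$. Independently for each $m\in G$, draw a uniform partition of the distinct values $f(x_1),\dots,f(x_N)$ into at most $J$ runs of consecutive values. There are at most $N^J$ such partitions. Give each run an independent uniform height in $(0,1)$. Let $u(m,x)$ be the height of the run containing $f(x)$.

Then $W_N=|\mathcal F|^{-1}\sum_f\prod_mW_{f,m}$, where $W_{f,m}$ is the corresponding integral over the rounds with $m_t=m$. Each $W_{f,m}$ is an average, over partitions into runs, of products of Beta integrals. Dynamic programming computes it in polynomial time. The same computation with one hypothetical label appended gives $\rho_t(m)$.

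**One forecast value.** Fix $f$, $m$ and $h_m$, and consider the $N_m$ rounds with $m_t=m$. We use the following property of isotonic regression (Ayer et al., 1955). Among nondecreasing functions of $f(x_t)$, the Bernoulli likelihood has a maximizer $\bar h$ that equals the average label on each of its level sets. These rounds thus contribute at most $\sum_t\mathrm{kl}(\bar h(f(x_t)),m)$ to $\Gamma$.

Divide $[0,1]$ into the interval $\{\mathrm{kl}(\cdot,m)\le1/N\}$ and, on each side of $m$, the intervals
$$\big\{(1+\epsilon)^{i-1}/N<\mathrm{kl}(\cdot,m)\le(1+\epsilon)^i/N\big\},\qquad i\ge1.$$
Since $\mathrm{kl}(\cdot,m)\le\log(4K^2)\le N$, at most $J$ of them are nonempty. Two points $y,y'$ in the same interval satisfy
$$\mathrm{kl}(y,m)\le1/N+(1+\epsilon)\,\mathrm{kl}(y',m).$$

Merge the level sets of $\bar h$ whose values lie in the same interval. This gives at most $J$ runs. Let run $j$ have $n_j$ rounds and average label $\bar T_j$. This average stays in the same interval, so
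$$\sum_t\mathrm{kl}(\bar h(f(x_t)),m)\le\frac{N_m}N+(1+\epsilon)\sum_jn_j\,\mathrm{kl}(\bar T_j,m).$$
These runs extend to a partition in the support of the prior. Moreover,
$$\int_0^1y^k(1-y)^{l-k}\,dy=\frac1{(l+1)\binom lk}\ge\frac{(k/l)^k(1-k/l)^{l-k}}{l+1}.$$
It follows that
$$\log W_{f,m}\ge\sum_jn_j\,\mathrm{kl}(\bar T_j,m)-2J\log(N+1).$$

**Summing over forecast values.** Since $\sum_m\log W_{f,m}\le\log W_N+\log M$,
$$\Gamma\le1+(1+\epsilon)\big[\log W_N+\log M+2KJ\log(N+1)\big].$$
Take expectations and apply (8). Both $N/K^2$ and $KJ\log(N+1)$ are $O(n^{1/3}\log^2n)$, which proves the proposition. ∎

### A.3 The Upper Bound in Theorem 3.2

Apply Proposition 3.5 with $\delta=(\log M)/N$. Fix $K$ and $\gamma\in(0,1)$. Let $\Pi$ draw $f$ uniformly and set
$$u(m,x)=(1-\gamma)h_m(f(x))+\gamma m.$$
Then $\Gamma\le\log W_N+\log M-N\log(1-\gamma)$. Report $\hat p(x)\sim\kappa_{\hat m(x)}$. By (4) and (8),
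$$\mathrm{Reg}(\hat p)\le\psi(\delta)+\lambda\big[10/K^2-\log(1-\gamma)\big].$$
Let $K\to\infty$ and $\gamma\to0$. ∎

## B The Lower Bound in Theorem 3.2

The quantity $R^*_{n,M}$ is nonnegative and nondecreasing in $M$, and $\psi$ is constant beyond $\log2$. We may therefore assume $M\le2^n$. Put $H=\log M$ and $\varepsilon=64\log n/\sqrt H$. We may also assume $\varepsilon\le1$, since the claim is otherwise trivial.

**Step 1: Adding mass at the endpoints.** Take a triple with values $(V_0,A_0,I_0)$ and $nI_0\le(1-\varepsilon)H$. Introduce an independent three-valued switch $S$. With probability $1/n$ each, it sets $P=Q=\min D$ or $P=Q=\max D$. Otherwise it leaves the triple unchanged. The new values satisfy
$$V-\alpha A\ge(1-2/n)(V_0-\alpha A_0).\tag{9}$$
The entropy of $S$ is at most $4(\log n)/n$. Hence
$$nI\le nI(T;Q,S\mid Z)\le4\log n+nI_0\le(1-\varepsilon/2)H.$$
We use the new triple from here on.

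**Step 2: A random dictionary.** Let $X=(Z,U)$, with $U$ independent of $Z$ and uniform on $n^4$ points. For each $j\le M$ and each $x=(z,u)$, draw $(P_j(x),Q_j(x))$ independently from the law of $(P,Q)$ given $Z=z$. Take $\mathcal F=\{Q_1,\dots,Q_M\}$ and $p=P_\theta$, with $\theta$ uniform. The expected oracle error is at most $A$.

With probability at least $1-n^{-2}$, the training points and the test point have distinct $U$-coordinates. Condition on such coordinates in Steps 2–4. Put
$$r(z,q,t)=\frac{\mathbb P(T=t\mid Z=z,Q=q)}{\mathbb P(T=t\mid Z=z)},\qquad L_j=\prod_{i=1}^nr(Z_i,Q_j(X_i),T_i),\qquad\bar L=\frac1M\sum_jL_j.$$
Reveal to the learner the indexed dictionary, and also the values $P_1(X),\dots,P_M(X)$ at the test point. The posterior probability of $\theta=j$ is $\omega_j=L_j/(M\bar L)$. The vector $\omega$ is independent of $(Z,P_1(X),\dots,P_M(X))$.

**Step 3: The posterior is spread out.** We show that $\mathbb E\|\omega\|_2^2\le4n^{-6}$.

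The variable $\bar L$ is the likelihood ratio of the observations against the law in which each label depends only on its $Z_i$. Therefore
$$\mathbb P(\bar L\le n^{-6})\le n^{-6}.$$

For one observation, let $\Omega$ be the event that the denominator of $r(Z,Q,T)$ is at least $n^{-7}$. Then $\mathbb P(\Omega^c)\le n^{-7}$, and $r\le n^7$ on $\Omega$. Let $s=H^{-1/2}$. For $0\le r\le n^7$,
$$r^{1+s}-1-(1+s)(r-1)\le s(1+s)n^{7s}\,(r\log r-r+1).$$
Indeed, both sides vanish to first order at $r=1$, and their second derivatives are ordered.

Let $\mathbb E_0$ denote expectation when $Q$ and $T$ are made independent given $Z$. The event $\Omega$ depends only on $(Z,T)$, and $\mathbb E_0[r\mid Z,T]=1$. Also, $r\log r-r+1$ is nonnegative and has $\mathbb E_0$-mean $I$. So
$$\mathbb E[r^s\mathbf 1_\Omega]=\mathbb E_0[r^{1+s}\mathbf 1_\Omega]\le1+s(1+s)n^{7s}I.$$
We have $(1+s)n^{7s}\le e^{\varepsilon/8}\le1+\varepsilon/4$. The factors of $L_\theta$ are i.i.d. copies of $r(Z,Q,T)$, so Markov's inequality gives
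$$\begin{aligned}\mathbb P(L_\theta\ge Mn^{-12})&\le n^{-6}+\exp\big(-sH+12s\log n+sH(1+\varepsilon/4)(1-\varepsilon/2)\big)\\&\le n^{-6}+e^{1-16\log n}\le2n^{-6}.\end{aligned}$$
Outside an event of probability at most $3n^{-6}$, we thus have $\omega_\theta\le n^{-6}$. Since $\omega$ is the posterior, $\mathbb E\|\omega\|_2^2=\mathbb E\,\omega_\theta\le4n^{-6}$.

**Step 4: The Bayes risk.** Condition on $\omega$ and on the test value $Z=z$. Let $\mu$ be the law of $P$ given $Z=z$. The posterior law of $p(X)$ is $\hat\mu=\sum_j\omega_j\delta_{P_j(X)}$, where the $P_j(X)$ are i.i.d. with law $\mu$.

Let $\Delta$ be the largest value of $|\hat\mu-\mu|$ on a half-line. Symmetrization bounds $\mathbb E\Delta$ by twice the expected largest absolute partial sum of the randomly signed weights, ordered by $P_j(X)$. Doob's $L^2$ inequality then gives $\mathbb E\Delta\le4\|\omega\|_2$.

For $a\in D$ and $y\ge0$, order sensitivity makes $\{p:d(p,a)>y\}$ a disjoint union of an initial and a final segment of $D$. Each nonempty segment contains an endpoint of $D$, so it has $\mu$-mass at least $1/n$. Its $\hat\mu$-mass is therefore at least $1-n\Delta$ times its $\mu$-mass. Integrating over $y$ and minimizing over $a$ gives
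$$\min_a\int d(p,a)\,d\hat\mu(p)\ge(1-n\Delta)_+\,\min_a\int d(p,a)\,d\mu(p).$$
By Step 3, $\mathbb E\|\omega\|_2\le2n^{-3}$. Removing the conditioning, every learner has average error at least $(1-n^{-2})(1-8n^{-2})V\ge(1-9n^{-2})V$.

**Step 5: Conclusion.** The last bound holds however the learner is chosen for each dictionary. Hence
$$R^*_{n,M}\ge V-\alpha A-9n^{-2}V.$$
Replacing $Q$ by $P$ shows that $V\le\psi(\log2)$, and (1) gives $\psi(\log2)\le n\,\psi(H/n)$. Now use (9), take the supremum over the original triple, and apply (1) again:
$$R^*_{n,M}\ge\Big(1-\frac2n\Big)\psi\Big(\frac{(1-\varepsilon)H}n\Big)-\frac9n\,\psi\Big(\frac Hn\Big)\ge\Big(1-\varepsilon-\frac{11}n\Big)\psi\Big(\frac Hn\Big).\qquad∎$$

## C Proof of Theorem 3.8

**Construction.** Let $K=\lceil6(nB)^{1/3}\rceil$ and $\epsilon=1/(4K)$. Tile $[1/4,3/4]$ by the cells $D_j=[c_j-\epsilon,c_j+\epsilon]$, $j\le K$. Let $X$ be uniform on $\{1,\dots,K\}$, and let the two models be $f_\pm(j)=c_j\pm\epsilon$.

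Draw independent uniform signs $s,\sigma_1,\dots,\sigma_K$. Set
$$p(j)=c_j+\sigma_j\epsilon,\qquad\tau_j=s\sigma_j.$$
Let $w$ be the indicator of the union of the cells with $\tau_j=1$. The task thus depends only on $\tau$.

If $\tau_j=1$, then $f_s(j)=p(j)$. Otherwise $w$ vanishes between $f_s(j)$ and $p(j)$. So $f_s$ has zero error.

**The message carries little information.** Let $n_i$ be the number of training points equal to $i$. By Chernoff's bound, all $n_i\le2n/K$ with probability at least $1-Ke^{-n/(3K)}$. This is at least $1/2$ for $n\ge n_0$. Condition on such covariates and on the query $j$. Let $\mathbf T_i$ be the vector of labels at $i$, and let $\xi$ be the message.

Put $g_i=\mathbb E[\sigma_i\mid\mathbf T_i]$. This is the hyperbolic tangent of half the log-likelihood ratio. The logit function has derivative at most $16/3$ on $[1/4,3/4]$, so changing one label changes $g_i$ by at most $6\epsilon$.

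By the bounded differences inequality, given $\sigma_i$, the centered variable $g_i-\mathbb E[g_i\mid\sigma_i]$ is sub-Gaussian with variance proxy $9n_i\epsilon^2$. Since $\mathbb Eg_i=0$, we can write $\mathbb E[g_i\mid\sigma_i]=\sigma_i\mu_i$. Coupling the labels under the two signs gives $|\mu_i|\le6n_i\epsilon^2$, and $\mu_i^2\le|\mu_i|$. So $g_i$ is sub-Gaussian with variance proxy $15n_i\epsilon^2$.

Let $U$ be any variable that is independent of $\sigma_i$ given $\mathbf T_i$. Bounding KL by $\chi^2$ and then using the Donsker–Varadhan inequality,
$$I(\sigma_i;U)\le\mathbb E\big(\mathbb E[g_i\mid U]\big)^2\le30n_i\epsilon^2\,I(\mathbf T_i;U)\le\frac{4n}{K^3}\,I(\mathbf T_i;U).$$
The pairs $(\sigma_i,\mathbf T_i)$ are independent, and $\sigma_{<i}$ is independent of $(\sigma_i,\xi)$ given $\mathbf T_{<i}$. The chain rule gives
$$I(\sigma;\xi)\le\sum_iI(\sigma_i;\xi,\mathbf T_{<i})\le\frac{4n}{K^3}\sum_iI(\mathbf T_i;\xi,\mathbf T_{<i})=\frac{4n}{K^3}I(\mathbf T;\xi)\le\frac{4nB}{K^3}\le\frac1{32}.$$

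**Testing.** Choose any post-processing for each task. The report $a$ is then a randomized function of $(\tau,j,\xi)$. Let $\hat s=1$ if $a>c_j$, and $\hat s=-1$ otherwise. On the event $\{\tau_j=1,\ \hat s\ne s\}$, the error is at least $d_w(p(j),c_j)=\epsilon^2/2$.

If $\xi$ were independent of $(\sigma,s)$, this event would have probability exactly $1/4$. Since $s$ is independent of $(\sigma,\xi)$, Pinsker's inequality shows that its true probability is at least
$$1/4-\sqrt{I(\sigma;\xi)/2}\ge1/8.$$
Removing the conditioning, the average error is at least $\epsilon^2/32\ge c(nB)^{-2/3}$. This holds for every choice of post-processings. Hence, for some task, every post-processing has at least this error under some law. ∎

## D Proper Scoring Rules and IPW

### D.1 Proof of Inequality (2)

Let $\bar P=\mathbb E[P\mid Z,Q]$. For any $a$ determined by $(Z,Q)$,
$$\mathbb E\,d_w(P,a)=\mathbb E\,d_w(P,\bar P)+\mathbb E\,d_w(\bar P,a).$$
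Apply this with $a=\mathbb E[P\mid Z]$ and with $a=Q$. Since $\alpha\ge1$ and $d_w\le\Lambda\,\mathrm{kl}$ on $D^2$,
$$V-\alpha A\le\mathbb E\,d_w(\bar P,\mathbb E[P\mid Z])\le\Lambda\,\mathbb E\,\mathrm{kl}(\bar P,\mathbb E[P\mid Z])=\Lambda I.\qquad∎$$

### D.2 Proof of Corollary 3.9

Let $a$ be the forecast $m$ clipped to $D$, and let $p,q\in D$.

**The tailored loss.** Let $w=w_\ell\mathbf 1_D$, so that $d_w(p,m)=d_\ell(p,a)$. The function $t(1-t)w_\ell(t)$ is convex and symmetric about $1/2$. Hence $\Lambda=v\,w_\ell(\eta)$.

Define a nondecreasing $h_m$ by
$$\operatorname{logit}h_m(q)=\operatorname{logit}m+\frac1\Lambda\int_m^qw(t)\,dt.$$
Since $w/\Lambda\le\operatorname{logit}'$, the value $h_m(t)$ lies between $m$ and $t$. Therefore
$$d_\ell(p,a)-d_\ell(p,q)=\int_m^q(p-t)w(t)\,dt\le\int_m^q(p-h_m(t))w(t)\,dt=\Lambda\big[\mathrm{kl}(p,m)-\mathrm{kl}(p,h_m(q))\big].$$
Taking expectations and applying (3) proves the first bound.

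**The bias.** Let $\zeta=1/(a(1-a))$ if $q\ge m$, and $\zeta=-1/(a(1-a))$ otherwise. We claim that
$$b(p,a)\le2b(p,q)+\zeta(p-m).\tag{10}$$
Suppose $q\ge m$, so that $m\le a\le q$ and $\zeta(p-m)\ge\zeta(p-a)$. If $p\ge a$, then $\zeta(p-a)=b(p,a)$. If $p<a$, then $\zeta(p-a)=-b(p,a)$ and $b(p,a)\le b(p,q)$. Both cases give (10). The case $q<m$ is symmetric.

For $0<\theta<3v$, define $\operatorname{logit}h_m(q)=\operatorname{logit}m+\theta\zeta$. This is nondecreasing in $q$. For $T'\sim\mathrm{Bernoulli}(m)$, the variable $\zeta(T'-m)$ is centered and bounded by $1/v$. Its variance is at most $1/v$, because $m(1-m)\le a(1-a)$. Bernstein's moment bound gives
$$\log\frac{h_m(q)[T]}{m[T]}=\theta\zeta(T-m)-\log\mathbb E\,e^{\theta\zeta(T'-m)}\ge\theta\zeta(T-m)-\frac{\theta^2}{2v(1-\theta/(3v))}.$$
By (3),
$$\mathbb E[\zeta(T-\hat m)]\le\frac{\delta_n}\theta+\frac\theta{2v(1-\theta/(3v))}.$$
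The infimum over $\theta$ is $\sqrt{2\delta_n/v}+\delta_n/(3v)$. Together with (10), this proves the second bound.

**Optimality.** Let $Z$ be constant, and let $P=Q$ be uniform on $\{\eta,\eta+2t\}$. Then $A=0$. As $t\to0$,
$$I\sim\frac{t^2}{2v},\qquad V\sim\frac{w_\ell(\eta)\,t^2}2\ \text{ for }d_\ell,\qquad V\sim\frac tv\ \text{ for }b.$$
For every $\alpha$, as $\delta\to0$, this gives
$$\psi(\delta)\ge(1-o(1))\,v\,w_\ell(\eta)\,\delta\ \text{ for }d_\ell,\qquad\psi(\delta)\ge(1-o(1))\sqrt{2\delta/v}\ \text{ for }b.$$
Theorem 3.2 with $\delta=(\log M)/n$ completes the proof. ∎
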